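# An Undamped Line Search for Modified Secant Equations and the Exact Cost of the Curvature Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified secant equation of order $m$ adds a function-value correction to the gradient difference. A negative correction is usually truncated or damped to preserve the curvature condition. In this paper, we ask whether the line search alone can secure this condition with the correction left intact, and at what cost. We give a line search that does so in finitely many trials, and prove that the resulting spectral conjugate gradient algorithm converges globally for nonconvex functions. We then determine the cost. With the best possible stepsizes, the worst-case number of iterations needed to reach a gradient of norm at most $\varepsilon$ has exact order $\varepsilon^{-4(m-1)/(2m-3)}$ for steepest descent, and $\varepsilon^{-2(m-1)/(m-2)}$ for directions satisfying an angle condition. For the cubic Hermite equation, these orders are $\varepsilon^{-8/3}$ and $\varepsilon^{-4}$, against $\varepsilon^{-2}$ for the standard secant equation.

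**Keywords:** modified secant equation; curvature condition; line search; spectral conjugate gradient method; worst-case complexity

## 1 Introduction

Our subject is the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ has a Lipschitz continuous gradient $g$. A line search method generates
$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$
with a descent direction $d_k$ and a stepsize $\alpha_k>0$. Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Many quasi-Newton and conjugate gradient (CG) directions come from the secant equation $B_{k+1}s_k=y_k$. To make use of function values, Wu, Wang and Zhang [1] considered the family
$$B_{k+1}s_k=z_k^{(m)},\qquad z_k^{(m)}=y_k+\frac{m}{m-2}\,\frac{\mu_k}{\|s_k\|^2}\,s_k,\qquad m\ge3,\tag{1.3}$$
where
$$\mu_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k .$$
The case $m=3$ comes from cubic Hermite interpolation and goes back to Yuan and Byrd [2] and Zhang, Deng and Chen [3]. The limit $m=\infty$ goes back to Yuan [4]. A positive definite $B_{k+1}$ can satisfy (1.3) only under the curvature condition
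$$s_k^Tz_k^{(m)}>0,\tag{1.4}$$
and a Wolfe step may violate this condition when $\mu_k<0$.

The usual remedy is to change the equation. In 2001, Zhang and Xu [5] bounded the correction from below by a multiple of $s_k^Ty_k$. In 2004, Yabe and Takano [6] multiplied it by a parameter, which must be small in their theorem for general functions. In 2010, Babaie-Kafaki, Ghanbari and Mahdavi-Amiri [7] used its positive part.

In 2023, Wu, Wang and Zhang [1] proposed to retain negative $\mu_k$ by modifying the Wolfe conditions. Their method still damps the correction. For Wolfe parameters $0<\rho<\sigma<1$, a negative $\mu_k$ receives the weight
$$\kappa=\frac{\sigma-\rho}{1-2\rho+\sigma}<\frac12$$
instead of $m/(m-2)$, and $\kappa=1/42$ in their experiments. For smooth $f$, a weight $\kappa$ leaves the leading error $\frac{3-\kappa}{6}\nabla^3f(x_{k+1})[s_k,s_k,s_k]$ in the estimate of $s_k^T\nabla^2f(x_{k+1})s_k$. Damping therefore removes most of the gain in accuracy.

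This raises the question of the present paper. *Can a line search enforce (1.4) with no damping at all, and what must be paid for it?*

We show that it can, and that the spectral CG method of [1] then converges globally with the undamped vector (1.3). The cost is a larger power in the iteration complexity, which we determine exactly. Table 1 gives the worst-case order of the number of iterations needed to reach $\|g_k\|\le\varepsilon$, when the stepsizes are chosen as well as possible.

| Directions | General $m$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|
| Steepest descent | $\varepsilon^{-4(m-1)/(2m-3)}$ | $\varepsilon^{-8/3}$ | $\varepsilon^{-12/5}$ | $\varepsilon^{-16/7}$ |
| Within a fixed acute angle of $-g_k$ | $\varepsilon^{-2(m-1)/(m-2)}$ | $\varepsilon^{-4}$ | $\varepsilon^{-3}$ | $\varepsilon^{-8/3}$ |

*Table 1: Exact iteration complexity under (1.4).*

Without (1.4), Zoutendijk's argument [8] gives $O(\varepsilon^{-2})$ in both rows, and this order is optimal [9]. Our lower bounds hold for every line search that enforces (1.4) and stays in the initial level set, even one that is nonmonotone or knows all of $f$. To our knowledge, neither a line search for the undamped equation nor the cost of such a search has been studied before.

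Section 2 presents the line search and the spectral CG algorithm. Section 3 proves global convergence. Section 4 proves the upper and lower bounds of Table 1, and Section 5 concludes.

## 2 A spectral CG algorithm with an undamped line search

### 2.1 The curvature condition along a ray

We allow any real $m\ge3$ and put
$$\nu=\frac1{m-1}\in\Big(0,\frac12\Big],\qquad p=1+\nu .$$
Sections 2 and 3 also hold for $m=\infty$, with $\nu=0$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $m$ and the line search parameters.

**Assumption 1.** (1) The gradient $g$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_0)-\inf f\le\Delta$.

(2) The level set $S=\{x:f(x)\le f(x_0)\}$ is bounded.

Let $u_k=d_k/\|d_k\|$, $\gamma_k=-g_k^Tu_k>0$ and $t_k=\|s_k\|$. Define
$$h_k(t)=f(x_k+tu_k)-f_k+\gamma_kt,\qquad E_k(t)=th_k'(t)-ph_k(t).$$
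Then $|h_k'(t)|\le Lt$ and $|h_k(t)|\le Lt^2/2$.

**Lemma 2.1.** We have $s_k^Tz_k^{(m)}=\frac{2}{1-\nu}E_k(t_k)$. Moreover,
$$E_k(t)=t^{p+1}\frac{d}{dt}\frac{h_k(t)}{t^p},\qquad E_k(t_k)=(g_{k+1}+\nu g_k)^Ts_k-p(f_{k+1}-f_k).\tag{2.1}$$

*Proof.* Substitute $s_k^Ty_k=t_kh_k'(t_k)$, $\mu_k=t_kh_k'(t_k)-2h_k(t_k)$ and $\frac m{m-2}=\frac{1+\nu}{1-\nu}$ into (1.3). The identities (2.1) follow from the definition of $E_k$. ∎

Thus (1.4) holds exactly where $h_k(t)/t^p$ has positive derivative. This ratio tends to $0$ as $t\to0$ and is positive for large $t$, so such points always exist.

### 2.2 An undamped line search

Fix $0<\rho<\sigma<1$. We start from a Goldstein step [10], that is, a number $a_k>0$ with
$$(1-\sigma)\gamma_ka_k\le h_k(a_k)\le(1-\rho)\gamma_ka_k.\tag{2.2}$$
Since $f$ is bounded below, the usual expansion and bisection finds one in finitely many trials. For $x_k\in S$, the second inequality gives $a_k\le\Delta/(\rho\gamma_k)$. Put
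$$H(r)=\frac{h_k(ra_k)}{r^ph_k(a_k)},\qquad 0<r\le1.$$
We accept $t_k=ra_k$ if
$$\frac18\le H(r)\le1,\qquad r^{3/4}H'(r)\ge\frac1{16}.\tag{2.3}$$
Each test uses one function value and one directional derivative. On a strictly convex quadratic, $H(r)=r^{1-\nu}$, and $r=1$ is accepted at once.

**Algorithm 1 (undamped line search).**

1. Find $a_k$ satisfying (2.2). Set $r_-=0$ and $r=r_+=1$.
2. If (2.3) holds, return $\alpha_k=ra_k/\|d_k\|$.
3. Set $r=(r_-+r_+)/2$. If $H(r)-\frac12r^{1/4}\ge\frac14$, set $r_+=r$. Otherwise set $r_-=r$. Go to step 2.

**Lemma 2.2.** Suppose that Assumption 1(1) holds and $x_k\in S$. Then Algorithm 1 executes step 3 at most $C\log(2+L\Delta/\gamma_k^2)$ times.

*Proof.* Let $P=La_k^2/(2h_k(a_k))$. Then $1\le P\le CL\Delta/\gamma_k^2$ and $|H(r)|\le Pr^{1/2}$. The function $\Psi(r)=H(r)-\frac12r^{1/4}$ extends continuously by $\Psi(0)=0$, and $\Psi(1)=\frac12$. Hence $\Psi(r_-)<\frac14\le\Psi(r_+)$ throughout, which forces $r_+\ge(4P)^{-2}$.

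Each bracket contains a point with $\Psi=\frac14$, where $\frac14\le H\le\frac34$. It also contains a point with $\Psi'>0$, where $r^{3/4}H'>\frac18$.

The function $h_k(ra_k)/h_k(a_k)$ and its derivative vanish at $0$, and the derivative is $2P$-Lipschitz. So on $[\frac12(4P)^{-2},1]$, both $H$ and $r^{3/4}H'$ have Lipschitz constants bounded by a polynomial in $P$. After $C\log(2+P)$ bisections, every point of the bracket satisfies (2.3). ∎

The next lemma replaces the Zoutendijk condition.

**Lemma 2.3.** Suppose that Assumption 1(1) holds. For descent directions, the steps of Algorithm 1 satisfy $s_k^Ty_k>0$,
$$f_{k+1}\le f_k-\rho\gamma_kt_k,\qquad d_k^Tz_k^{(m)}\ge\frac{1-\sigma}{8}\Big(\frac{t_k}{a_k}\Big)^{3/4}|g_k^Td_k|,\tag{2.4}$$
and
$$\sum_k\Big(\frac{\gamma_k^2}{L\Delta}\Big)^{1/(1-\nu)}\le C.\tag{2.5}$$

*Proof.* With $r=t_k/a_k$, conditions (2.2) and (2.3) give
$$\frac{1-\sigma}{8}r^\nu\gamma_kt_k\le h_k(t_k)\le(1-\rho)\gamma_kt_k\tag{2.6}$$
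and
$$E_k(t_k)=r^{p+1}H'(r)h_k(a_k)\ge\frac{1-\sigma}{16}r^{\nu+1/4}\gamma_kt_k .$$
These imply (2.4), and also $s_k^Ty_k=E_k(t_k)+ph_k(t_k)>0$.

Combining (2.6) with $h_k(t_k)\le Lt_k^2/2$ and $a_k\le\Delta/(\rho\gamma_k)$, we obtain
$$(\gamma_kt_k/\Delta)^{1-\nu}\ge c\gamma_k^2/(L\Delta).$$
Since $\rho\sum_k\gamma_kt_k\le\Delta$, (2.5) follows. ∎

We now use the directions of [1], which build on those of Dai and Kou [11] and Jian et al. [12], with the undamped vector $z_k=z_k^{(m)}$:
$$d_{k+1}=-\theta_{k+1}g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\max\Big\{\beta^L_{k+1},\frac{g_k^Td_k}{\|d_k\|^2}\Big\},\tag{2.7}$$
$$\beta_{k+1}^L=\frac{g_{k+1}^Tz_k}{d_k^Tz_k}-\frac{\|z_k\|^2\,g_{k+1}^Td_k}{(d_k^Tz_k)^2}.$$
The parameter $\theta_{k+1}$ may be any number in a fixed interval $[\theta_-,\theta_+]$ with $\theta_->\frac14$. This includes the spectral parameter of [1].

**Algorithm 2 (undamped spectral CG).**

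1. Given $x_0$, set $d_0=-g_0$ and $k=0$.
2. If $g_k=0$, stop. Otherwise compute $\alpha_k$ by Algorithm 1 and $x_{k+1}$ by (1.2).
3. Compute $z_k$ by (1.3) and $d_{k+1}$ by (2.7). Increase $k$ by one and go to step 2.

## 3 The analysis of global convergence

In this section, constants may also depend on $f$, $x_0$ and $\theta_\pm$. We adapt the arguments of Gilbert and Nocedal [13] and Hager and Zhang [14]. They use the Zoutendijk condition and a uniform lower bound on the denominator of $\beta_{k+1}$. Here only the weaker estimates (2.4) and (2.5) are available.

**Lemma 3.1.** Under Assumption 1, Algorithm 2 is well defined, and
$$g_k^Td_k\le-c\|g_k\|^2,\qquad \beta_{k+1}^+:=\max\{\beta_{k+1},0\}\le\frac{Ct_k^{1/4}}{\|g_k\|^2}.\tag{3.1}$$

*Proof.* The first inequality is proved as in [1]. It holds for $k=0$. If it holds for $k$, then $d_k^Tz_k>0$ by (2.4). With $b=g_{k+1}^Td_k/d_k^Tz_k$,
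$$\beta_{k+1}^Lg_{k+1}^Td_k=b\,g_{k+1}^Tz_k-b^2\|z_k\|^2\le\tfrac14\|g_{k+1}\|^2 .$$
Since $\beta_{k+1}$ lies between $0$ and $\beta^L_{k+1}$, we get $g_{k+1}^Td_{k+1}\le-(\theta_--\frac14)\|g_{k+1}\|^2$.

Let $D$ be the diameter of $S$. Then $t_k\le a_k\le D$, so $d_k^Tz_k\ge ct_k^{3/4}|g_k^Td_k|$. From $|\mu_k|\le2Lt_k^2$ we have $\|z_k\|\le7Lt_k$. From $s_k^Ty_k>0$ we have $-g_{k+1}^Td_k\le|g_k^Td_k|$. As $g$ is bounded on $S$,
$$\beta_{k+1}^L\le C\,\frac{t_k^{1/4}+t_k^{1/2}}{|g_k^Td_k|},$$
and the second inequality follows. ∎

**Theorem 3.2.** Under Assumption 1, Algorithm 2 either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.

*Proof.* Suppose that $\inf_k\|g_k\|>0$, and let the constants depend on this number too. By (2.5), $\gamma_k\to0$. By (3.1), $\gamma_k\ge c/\|d_k\|$. Hence $\|d_k\|\to\infty$.

The truncation in (2.7) gives
$$\|d_{k+1}-\beta_{k+1}^+d_k\|\le\theta_+\|g_{k+1}\|+\|g_k\|\le C.$$
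Consequently $\|u_{k+1}-u_k\|\to0$, and for large $k$,
$$\|d_{k+1}\|\le2\beta_{k+1}^+\|d_k\|\le C_1t_k^{1/4}\|d_k\|.$$

Fix an integer $j$ with $C_1(2D/j)^{1/4}\le1$. For large $k$ we have $u_i^Tu_k\ge\frac12$ whenever $k\le i<k+j$, and so
$$\sum_{i=k}^{k+j-1}t_i\le2(x_{k+j}-x_k)^Tu_k\le2D.$$
The arithmetic–geometric mean inequality now gives $\|d_{k+j}\|\le\|d_k\|$ for all large $k$. This contradicts $\|d_k\|\to\infty$. ∎

## 4 The analysis of worst-case complexity

From now on $m$ is finite, and
$$Q=L\Delta/\varepsilon^2\ge1,\qquad q=1+\nu/2 .$$
We call a step *admissible* if
$$x_{k+1}\in S\qquad\text{and}\qquad s_k^Tz_k^{(m)}\ge0.$$
A run is admissible if all its steps are. The lower bounds use nothing else about the line search.

Rescaling $f$ and $x$ preserves admissibility and $Q$. It can turn any triple $(L,\Delta,\varepsilon)$ into any other with the same $Q$. So for a lower bound, one example for each large $Q$ is enough.

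### 4.1 Directions satisfying an angle condition

**Theorem 4.1.** Let $0<\vartheta<\pi/2$, and let the constants also depend on $\vartheta$.

(1) Suppose that Assumption 1(1) holds and each $d_k$ makes an angle at most $\vartheta$ with $-g_k$. With Algorithm 1, $\|g_k\|\le\varepsilon$ for some $k\le CQ^{(m-1)/(m-2)}$.

(2) For all large $Q$, there are a convex $f$ satisfying Assumption 1 and a rule $d_k=d(x_k)$ obeying this angle bound, such that every admissible run has $\|g_k\|>\varepsilon$ for all $k\le cQ^{(m-1)/(m-2)}$. The dimension depends only on $m$.

*Proof.* Part (1) follows from (2.5), since $\gamma_k\ge\|g_k\|\cos\vartheta$ and $\frac1{1-\nu}=\frac{m-1}{m-2}$.

For part (2), we first construct a ball that steps of nonnegative curvature cannot leave. Let
$$\psi(a)=(1+a^2)^{p/2}+(1+a^2)^{q/2}.$$
Then $0<\psi''\le3$, $|\psi'(a)|\le3|a|$ and $b\psi'(b)-p\psi(b)\le-\frac\nu2|b|^q$. By (2.1), a coordinate moving from $a$ to $b$ under $\psi$ contributes
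$$\mathcal E(a,b)=(b-a)(\psi'(b)+\nu\psi'(a))-p(\psi(b)-\psi(a))$$
to $E_k$. The properties of $\psi$ give
$$\mathcal E(a,b)\le3(b-a)^2,\qquad \mathcal E(a,b)\le-\tfrac\nu2|b|^q+6(1+a^2)+6|a||b-a|.$$
Hence there is $\ell\ge1$ such that
$$\mathcal E(a,a\pm t)\le-\tfrac\nu4t^q\qquad(|a|\le1,\ t\ge\ell).\tag{4.1}$$
Using the first bound for $r\le1$ and the second for $r\ge1$, we also get
$$\mathcal E(a,(1-r)a)\le12(1+a^2)r^q\qquad(a\in\mathbb R,\ r\ge0).\tag{4.2}$$

Choose $n\ge4\ell^2$ so large that $\delta=2\ell/n$ satisfies $24n\delta^q<\nu/4$. Given $\hat x\in\mathbb R^n$ with $\|\hat x\|^2\le n$, pick $j$ with $|\hat x_j|\le1$. Choose $\hat d_j=\pm1$ with $\hat d_j\hat x_j\le0$, and put $\hat d_i=-\delta\hat x_i$ for $i\ne j$. Then $\|\hat d\|^2\le2$. By (4.1) and (4.2),
$$\sum_i\mathcal E(\hat x_i,\hat x_i+t\hat d_i)<0\qquad(t\ge\ell).\tag{4.3}$$
For $0\le t\le\ell$, we have $2t\delta\le1$ and $t\le\delta(n-1)$, so
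$$\|\hat x+t\hat d\|^2\le(1-2t\delta)\|\hat x\|^2+2t\delta+2t^2\le n.\tag{4.4}$$

Now define on $\mathbb R\times\mathbb R^n$ the convex coercive function
$$f(\zeta,\hat x)=-N^\nu\zeta+\tfrac12\max\{\zeta-RN,0\}^2+\sum_i\psi(\hat x_i),\qquad x_0=0.$$
Use $d=(B,\hat d)$ when $0\le\zeta\le N$ and $\|\hat x\|^2\le n$, and $d=-g$ elsewhere. Here $B$ is large, $R\ge2$ is large in terms of $B$, and $N\to\infty$. In the indicated region, both $d$ and $-g$ are within the angle $\vartheta/2$ of the first axis.

Consider a step $td$ from this region. If $\zeta+Bt>RN$, then $t\ge(R-1)N/B$, and the new function value is at least
$$(t-1)^p-2BN^\nu t>2n=f(x_0).$$
Such a step is not admissible. Otherwise $f$ is affine in $\zeta$ along the step, and (4.3) shows that admissibility forces $t<\ell$. By (4.4), $\hat x$ stays in the ball, while $\zeta$ increases by less than $B\ell$.

Thus $\|g_k\|\ge N^\nu$ for all $k\le N/(B\ell)$. Taking $L=3$, $\Delta=2RN^p$ and $\varepsilon=N^\nu/2$ gives $Q=24RN^{1-\nu}$, which proves (2). ∎

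**Remark 4.2.** Wolfe steps would finish in $O(Q)$ iterations. Hence, for any Wolfe parameters, there are convex problems on which no Wolfe step satisfies (1.4).

The theorem also identifies the largest weight of negative $\mu_k$ that leaves the order unchanged. Suppose that a line search must ensure $s_k^Ty_k+\kappa\min\{\mu_k,0\}>0$. For $0\le\kappa\le1$, Algorithm 1 with $m=\infty$ does so and keeps the bound $O(Q)$. For $\kappa>1$, the requirement implies (1.4) for some finite $m$, and $O(Q)$ is impossible.

### 4.2 An upper bound for steepest descent

For $d_k=-g_k$, a short step changes the direction only slightly. This allows a better bound if we take nearly the longest step satisfying (1.4). Like exact line search, this rule is an idealization, and we count its iterations only.

**Theorem 4.3.** Under Assumption 1(1), steepest descent has stepsizes satisfying (1.4) and $f_{k+1}\le f_k+\rho g_k^Ts_k$ for which $\|g_k\|\le\varepsilon$ for some $k\le CQ^{(2m-2)/(2m-3)}$.

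*Proof.* Put $A=\Delta/(\rho\varepsilon)$ and $\underline t=\big((1-\rho)\varepsilon A^{-\nu}/L\big)^{1/(1-\nu)}$. While $\|g_k\|>\varepsilon$, let $a_k$ be the least positive root of $h_k(t)=(1-\rho)\gamma_kt$. Then
$$2(1-\rho)\varepsilon/L\le a_k\le A,$$
and every $t\le a_k$ gives sufficient decrease.

Let $t_k^*=\sup\{t\in(0,a_k]:E_k(t)>0\}$. By (2.1), this set is nonempty and $h_k(t)/t^p$ is nonincreasing on $[t_k^*,a_k]$. We can therefore choose $t_k\in(t_k^*-\underline t,\,t_k^*]$ with
$$E_k(t_k)>0,\qquad h_k(t_k)\ge\tfrac{1-\rho}2\,\varepsilon A^{-\nu}t_k^p .$$
It follows that $t_k\ge\underline t$, and that $b_k=h_k'(t_k)/t_k$ satisfies
$$c\,\varepsilon A^{-\nu}t_k^{\nu-1}\le b_k\le L.\tag{4.5}$$

We claim that two consecutive steps satisfy
$$b_{k+1}\le\nu b_k+CL^2(t_k+t_{k+1})/\varepsilon.\tag{4.6}$$
Write $t=t_k$ and $t'=t_{k+1}$. If $t+t'>a_k$, the claim follows from $b_{k+1}\le L$. Otherwise $t_k^*<t+t'\le a_k$, so $E_k(t+t')\le0$.

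Define $\tilde h$ and $\tilde E$ like $h_{k+1}$ and $E_{k+1}$, but along the old direction $u_k$. Since $h_k(t+r)=h_k(t)+rh_k'(t)+\tilde h(r)$,
$$E_k(t+t')=E_k(t)+\tilde E(t')+t\,\tilde h'(t')-\nu t'h_k'(t).$$
We have $\|u_{k+1}-u_k\|\le\delta:=2Lt/\varepsilon$, and hence $|\tilde h'(r)-h_{k+1}'(r)|\le2Lr\delta$. This gives $\tilde E(t')\ge E_{k+1}(t')-4L\delta t'^2$. As $E_k(t)$ and $E_{k+1}(t')$ are positive,
$$0\ge-4L\delta t'^2+tt'(b_{k+1}-2L\delta-\nu b_k),$$
which proves (4.6).

Suppose that $\|g_k\|>\varepsilon$ for all $k<j$. Sufficient decrease gives $\sum_{k<j}t_k\le A$. Applying Jensen's inequality to (4.5) and summing (4.6), we obtain
$$c\,\varepsilon j^{2-\nu}/A\le\sum_{k<j}b_k\le C(L+L^2A/\varepsilon).$$
Thus $j^{2-\nu}\le CQ^2$. Finally, $\frac2{2-\nu}=\frac{2m-2}{2m-3}$. ∎

### 4.3 A matching lower bound for steepest descent

The directions are now determined by $f$, so one function must force short steps after every possible sequence of earlier steps. We take as level sets the normal hyperplanes of a helix in Hilbert space, a curve of the kind studied by von Neumann and Schoenberg [15]. Every iterate then sees almost the same function along its ray. The first lemma controls the remaining dependence on earlier steps.

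Fix $\ell\ge m$ such that $(\tau^2+p(1+\tau))e^{-\tau}\le\nu$ for all $\tau\ge\ell$. A *grid* is a sequence $0=\lambda_0<\dots<\lambda_j$, with $j\ge0$, whose gaps $\ell_i=\lambda_{i+1}-\lambda_i$ are at most $\ell$. For a grid and $\varphi\in C^2[0,\infty)$, define the quadrature error
$$\mathcal D[\varphi](\tau)=\sum_{i<j}\int_{\lambda_i}^{\lambda_{i+1}}\big(\varphi'(\lambda_j+\tau-b)-\varphi'(\lambda_j+\tau-\lambda_i)\big)\,db .$$
It satisfies
$$|\mathcal D[\varphi]|\le\ell\int_0^\infty|\varphi''|.\tag{4.7}$$
Let $W(0)=0$ and $W'(\tau)=\tau\varphi'(\tau)-\mathcal D[\varphi](\tau)$, and put
$$\mathcal A[\varphi](\tau)=\tau W'(\tau)+\nu\tau W'(0)-pW(\tau).$$
This expression is linear in $\varphi$. It will be the first-order term of $E_k$.

**Lemma 4.4.** There is $\xi\in(0,1)$ such that the function
$$v(\tau)=1-e^{-|\tau|}+\xi\big(v_1(\tau)+v_2(\tau)\big),$$
where
$$v_1(\tau)=(1+\tau^2)^{\nu/2}+(1+\tau^2)^{\nu/4}-2,\qquad v_2(\tau)=e^{-|\tau|/\xi}-1,$$
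satisfies $\mathcal A[v](\tau)\le-\frac12$ for every grid and every $\tau\ge\ell$.

*Proof.* For $\varphi=1-e^{-\tau}$ we have $\mathcal D[\varphi]=Ae^{-\tau}$, where $A\ge0$ depends on the grid. Then $W=1-(1+\tau)e^{-\tau}-A(1-e^{-\tau})$. Since $\nu\tau\ge\nu m=p$,
$$\mathcal A[\varphi]\le(\tau^2+p(1+\tau))e^{-\tau}-p+A(p-\nu\tau)\le-1 .$$

For general $\varphi$, let $J_\varphi(\tau)=\tau\varphi'(\tau)-\nu\varphi(\tau)$. Integration by parts gives
$$\mathcal A[\varphi](\tau)\le\int_0^\tau\big(J_\varphi(\tau)-J_\varphi(b)\big)\,db+2p\tau\sup|\mathcal D[\varphi]|.$$
Here $J_{v_1}=-\frac\nu2\tau^{\nu/2}+O(1)$, and $|\mathcal D[v_1]|\le C$ by (4.7). Also $|J_{v_2}|\le2$. Since $v_2'$ has constant sign and decreasing modulus, $|\mathcal D[v_2]|\le\int_0^\infty|v_2'|=1$. Therefore
$$\mathcal A[v_1+v_2]\le C\tau-c\tau^{1+\nu/2}\le C',$$
with $C'\ge1$ independent of $\xi$. Take $\xi=1/(2C')$. ∎

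Fix this $v$. It is even and of class $C^2$, with $v(0)=v'(0)=0$. For $\tau\ge0$,
$$0\le v'\le C(1+\tau)^{\nu-1},\qquad |v''|\le C(1+\tau)^{\nu-2},\qquad J_v=-\tfrac{\xi\nu}2\tau^{\nu/2}+O(1).\tag{4.8}$$
For $\tau\ge1$, both $v$ and $\tau v'$ lie between $c\tau^\nu$ and $C\tau^\nu$. For large $N$, put
$$\eta=N^{-\nu},\qquad K(\tau)=\frac1{1+\eta v(\tau)},\qquad w(\tau)=\frac1{K(\tau)}\int_0^\tau K(b)\,db-\tau .$$
Since $\eta v'K\le C/(1+\tau)$, we have
$$0\le-K'\le C\eta(1+\tau)^{\nu-1},\qquad|K''|\le C\eta(1+\tau)^{\nu-2}.\tag{4.9}$$

**Lemma 4.5.** (1) There is a $C\sqrt\eta$-Lipschitz curve $U$ in the unit sphere of a separable real Hilbert space $X$ such that $\langle U(\lambda),U(\lambda')\rangle=K(\lambda-\lambda')$.

(2) For $\tau\ge0$ we have $w\ge0$, $w'\ge0$ and $\tau w'-pw\le\eta\tau\big(C-c\,\tau^{\nu/2}K(\tau)\big)$.

(3) There is $c_0>0$ such that $\nu ww'/(1+w')\ge c_0N$ whenever $\tau+w(\tau)\ge N/2$.

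*Proof.* (1) We use standard facts on kernels [16, Chapter 3]. The function $e^{-|\tau|}-\xi e^{-|\tau|/\xi}$ has a positive Fourier transform, so $1-e^{-|\tau|}+\xi v_2$ is negative definite. So is $(1+\tau^2)^a-1$ for $0<a<1$. Thus $v$ is negative definite, and by Schoenberg's theorem $e^{-bv}$ is positive definite for every $b>0$. Hence $K=\int_0^\infty e^{-b}e^{-b\eta v}\,db$ is positive definite, which gives $U$. The Lipschitz bound follows from $2(1-K(\tau))\le C\eta\tau^2$.

(2) Direct calculation gives
$$w'(\tau)=\eta v'(\tau)\int_0^\tau K\ge0,\qquad w(\tau)=\eta\tau\int_0^1\big(v(\tau)-v(b\tau)\big)K(b\tau)\,db .$$
Differentiate the second formula and drop the term containing $K'\le0$. This yields
$$\tau w'-pw\le\eta\tau\int_0^1\big(J_v(\tau)-J_v(b\tau)\big)K(b\tau)\,db .$$
Now use (4.8) and $K(\tau)\le K(b\tau)\le1$.

(3) For $\tau\le N$ we have $\tau+w\le\tau/K(\tau)\le C\tau$. So the hypothesis implies $\tau\ge c_1N$ for some constant $c_1>0$. For $b\ge c_1N/2$,
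$$w'(b)\ge\frac{\eta bv'(b)}{1+\eta v(b)}\ge c.$$
Hence $w'(\tau)\ge c$ and $w(\tau)\ge cN$. ∎

Next we fix a term that will make the function coercive. Take a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,2]$ and $\chi(r)=r^q$ for $r\ge3$. Since $1<q<p$, we can choose $\zeta>0$ and then $R\ge9$, both depending only on $m$, such that
$$\zeta\sup_{r\ge0}\big((r+1)\chi'(r)-p\chi(r)\big)\le c_0,\qquad \zeta\,\chi\Big(\frac{R-3}2\Big)>2R.\tag{4.10}$$
On $[0,RN]$ we have $K\ge c$ and $w'\le C$.

For $x\in X$, let
$$\Phi_x(\lambda)=\int_0^\lambda K-\langle U(\lambda),x\rangle .$$
The equation $\Phi_x(\lambda)=0$ describes the normal hyperplane of the helix $\int_0^\lambda U$ at the parameter $\lambda$. For a grid, define $x_0=0$ and, recursively,
$$T_i(\tau)=\frac{\Phi_{x_i}(\lambda_i+\tau)}{K(\tau)},\qquad t_i=T_i(\ell_i),\qquad x_{i+1}=x_i+t_iU(\lambda_i).$$
The point $x_i+T_i(\tau)U(\lambda_i)$ lies on the hyperplane with parameter $\lambda_i+\tau$. In particular $\Phi_{x_j}(\lambda_j)=0$. Write
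$$\Phi_{x_j}(\lambda_j+\tau)=\int_0^\tau K-e_j(\tau),\qquad e_j(0)=0.$$

We consider only grids with $\lambda_j\le\omega N$, where $\omega\in(0,\frac12]$ will be fixed at the end. Below, $c$ and $C$ do not depend on $\omega$, $N$ or the grid. The terms $o(1)$ tend to zero as $N\to\infty$, uniformly in the grid.

**Lemma 4.6.** For small $\omega$ and large $N$, we have $\|x_j\|\le N$, and for $\tau\ge0$,
$$|e_j'|+|e_j''|\le C\eta,\qquad |e_j'-\eta\mathcal D[v]|\le\eta\big(C\omega^\nu+o(1)\big).\tag{4.11}$$
On $[0,RN]$,
$$|T_j'-1-w'|\le C\eta,\qquad \tfrac12\le T_j'\le C.\tag{4.12}$$

*Proof.* Differentiating $\Phi_{x_j}(\lambda)=\int_0^\lambda K-\sum_{i<j}t_iK(\lambda-\lambda_i)$ gives
$$e_j'(\tau)=\mathcal D[1-K](\tau)+\sum_{i<j}(t_i-\ell_i)K'(\lambda_j+\tau-\lambda_i).\tag{4.13}$$
By (4.7) and (4.9), the first term has modulus at most $C_1\eta$ for some constant $C_1$. Put $C_2=2(v(\ell)+C_1+1)$.

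Assume inductively that $|t_i-\ell_i|\le C_2\eta\ell_i$ for $i<j$. By (4.9), the sum in (4.13) has modulus at most
$$CC_2\eta^2\int_0^{\lambda_j}b^{\nu-1}\,db\le C'\eta\,\omega^\nu,$$
which is at most $\eta$ for small $\omega$. Hence $|e_j'|\le(C_1+1)\eta$. For $\tau\le\ell$ and large $N$, it follows that
$$|T_j(\tau)-\tau|\le\frac{\tau(1-K(\tau))+|e_j(\tau)|}{K(\tau)}\le C_2\eta\tau.$$
This closes the induction. In particular $0<t_i\le2\ell_i$, so $\|x_j\|\le2\omega N\le N$.

Differentiating (4.13) and using (4.9), we get
$$|e_j''(\tau)|\le\int_0^\infty|K''|+\sum_{i<j}t_i|K''(\lambda_j+\tau-\lambda_i)|\le C\eta .$$
Dominated convergence gives $\int_0^\infty|\eta^{-1}K''+v''|\to0$. With (4.7) and (4.13), this proves (4.11). Finally, (4.12) follows from $T_j=\tau+w-(1+\eta v)e_j$. ∎

To build the function, we use a theorem of Azagra, Le Gruyer and Mudarra.

**Lemma 4.7** ([17, Theorem 3.4]). Let $\mathcal P$ be a subset of a Hilbert space $X$. Suppose that $F:\mathcal P\to\mathbb R$, $G:\mathcal P\to X$ and $M>0$ satisfy
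$$F(\bar x)\le F(x)+\tfrac12\langle G(x)+G(\bar x),\bar x-x\rangle+\tfrac M4\|x-\bar x\|^2-\tfrac1{4M}\|G(x)-G(\bar x)\|^2$$
for all $x,\bar x\in\mathcal P$. Put
$$V(x)=\inf_{\bar x\in\mathcal P}\Big\{F(\bar x)+\langle G(\bar x),x-\bar x\rangle+\tfrac M2\|x-\bar x\|^2\Big\}.$$
Then $\operatorname{conv}(V+\frac M2\|\cdot\|^2)-\frac M2\|\cdot\|^2$, where $\operatorname{conv}$ denotes the convex envelope, extends $F$ to $X$. Its gradient is $M$-Lipschitz and equals $G$ on $\mathcal P$.

The formula shows that the extension is bounded below by $\inf V=\inf_{\mathcal P}\big(F-\|G\|^2/(2M)\big)$.

**Lemma 4.8.** For small $\omega$ and large $N$, there is a function $F\ge-2RN$ on $X$, with $C\sqrt\eta$-Lipschitz gradient, such that for every grid with $\lambda_j\le\omega N$,
$$\nabla F(x_j)=-\frac{U(\lambda_j)}{T_j'(0)},\qquad F\big(x_j+T_j(\tau)U(\lambda_j)\big)=-\lambda_j-\tau\quad(0\le\tau\le RN-\lambda_j).\tag{4.14}$$

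*Proof.* Let $\mathcal P$ consist of all the points $x=x_j+T_j(\tau)U(\lambda_j)$ in (4.14), over all grids. Give such a point the label $\lambda=\lambda_j+\tau$. We have
$$\Phi_x(\lambda_j+b)=\int_0^bK-e_j(b)-T_j(\tau)K(b).$$
For $b\ge\tau$, we know that $0\le T_j(\tau)\le Cb$. So (4.9) and (4.11) give
$$\Phi_x(\lambda)=0,\qquad \Phi_x'\ge c\ \text{ and }\ |\Phi_x''|\le C\eta\ \text{ on }[\lambda,RN].\tag{4.15}$$

Take $x,\bar x\in\mathcal P$ with labels $\lambda\le\bar\lambda$, and let $\delta=\|x-\bar x\|$. Since $\Phi_x-\Phi_{\bar x}=\langle U(\cdot),\bar x-x\rangle$,
$$\int_\lambda^{\bar\lambda}\Phi_x'=\langle U(\bar\lambda),\bar x-x\rangle.\tag{4.16}$$
Hence $\bar\lambda-\lambda\le C\delta$. In particular, each point has only one label, and we may define
$$F(x)=-\lambda,\qquad G(x)=-U(\lambda)/\Phi_x'(\lambda).$$

The Lipschitz bound on $U$ gives $|\Phi_x'-\Phi_{\bar x}'|\le C\sqrt\eta\,\delta$. Together with (4.15), this shows that
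$$|\Phi_x'(b)-\Phi_{\bar x}'(\bar\lambda)|\le C\sqrt\eta\,\delta\qquad(\lambda\le b\le\bar\lambda).$$
Using this first at $b=\lambda$ and then in (4.16), we obtain
$$\|G(x)-G(\bar x)\|\le C\sqrt\eta\,\delta,\qquad |F(x)-F(\bar x)-\langle G(\bar x),x-\bar x\rangle|\le C\sqrt\eta\,\delta^2 .$$
These two bounds imply the hypothesis of Lemma 4.7, for both orders of the points, with $M$ a large constant multiple of $\sqrt\eta$.

The extension is at least $-RN-C\eta^{-1/2}\ge-2RN$. It satisfies (4.14), because $\Phi_{x_j}'(\lambda_j)=T_j'(0)$. ∎

With these lemmas, we can prove that the exponent in Theorem 4.3 is exact.

**Theorem 4.9.** For all $L,\Delta,\varepsilon$ with $Q$ large enough, there are a dimension $n$ and a function $f:\mathbb R^n\to\mathbb R$ satisfying Assumption 1, such that every admissible run of steepest descent from $x_0=0$ has
$$\|g_k\|>\varepsilon\qquad\text{for all }k\le cQ^{(2m-2)/(2m-3)}.$$

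*Proof.* We first work in $X$, with
$$f(x)=F(x)+\zeta N\chi(\|x\|/N).$$
This function is coercive, its gradient is $C\sqrt\eta$-Lipschitz, $f(0)=0$ and $f\ge-2RN$.

Consider the last point $x_j$ of a grid with $\lambda_j\le\omega N$, and write $T=T_j$. The second term of $f$ vanishes near $x_j$. By (4.12) and (4.14), the steepest descent direction at $x_j$ is $U(\lambda_j)$, and $\|\nabla f(x_j)\|\ge\frac34$. We claim that every admissible step length is $T(\tau)$ for some $\tau<\ell$.

If $t>T(RN-\lambda_j)$, then $t\ge(R-1)N/2$ by (4.12). The new point has norm at least $(R-3)N/2$, so $f>0$ there by (4.10). Such a step is not admissible.

It remains to exclude $t=T(\tau)$ with $\ell\le\tau\le RN-\lambda_j$. The quantity $E_j(t)$ is linear in $f$. By (4.10) and $\|x_j\|\le N$, the second term of $f$ contributes zero if $t\le N$, and at most $c_0N$ for any $t$. By (2.1) and (4.14), $F$ contributes
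$$E^F(\tau)=p\tau-T(\tau)\Big(\frac\nu{T'(0)}+\frac1{T'(\tau)}\Big).\tag{4.17}$$

*Long steps.* By (4.12), replacing $T$ with $\tau+w$ changes (4.17) by at most $C\eta\tau$. The resulting expression equals $(\tau w'-pw-\nu ww')/(1+w')$. Lemma 4.5(2) therefore gives
$$E^F(\tau)\le\eta\tau\big(C-c\,\tau^{\nu/2}\big)-\frac{\nu ww'}{1+w'} .$$
Fix $\tau_1\ge\ell$, independent of $\omega$ and $N$, such that the first term is negative for $\tau\ge\tau_1$. If $T(\tau)>N$, then $\tau+w\ge N/2$. In that case, by Lemma 4.5(3), the last term offsets the contribution $c_0N$. Hence $E_j(T(\tau))<0$ for all $\tau\ge\tau_1$ in the range considered.

*Intermediate steps.* On $[0,\tau_1]$ we have $T\le N$, and (4.11) gives
$$T'(\tau)=1+\eta\big(\tau v'(\tau)-\mathcal D[v](\tau)+O(\omega^\nu)+o(1)\big).$$
Substitution into (4.17) yields
$$E_j(T(\tau))=\eta\big(\mathcal A[v](\tau)+O(\omega^\nu)+o(1)\big).$$
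Now fix $\omega$ small enough. By Lemma 4.4, the right side is negative on $[\ell,\tau_1]$ for all large $N$. This proves the claim.

Each admissible step thus adds one point to the grid. By induction, every admissible run in $X$ has $\|g_k\|\ge\frac34$ for all $k\le\omega N/\ell$.

*Finite dimension.* Take increasing finite-dimensional subspaces $X_n$ with dense union, and let $P_n$ be the orthogonal projections onto them. The restriction $f|_{X_n}$ has gradient $P_n\nabla f$ and satisfies Assumption 1 with the same constants.

Suppose that for every $n$, some admissible run for $f|_{X_n}$ reaches a gradient of norm at most $\frac12$ within $\omega N/\ell$ steps. The step lengths are bounded by the diameter of the level set of $f$. Along a subsequence, the number of steps is constant and every step length converges. Since $P_n\to I$ strongly, induction on $k$ shows that the iterates converge to an admissible run in $X$, once zero steps are deleted. At each stage the directions converge, because the limiting gradient has norm at least $\frac34$. The last limiting gradient also has norm at most $\frac12$, a contradiction.

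So for some $n$, every admissible run has $\|g_k\|>\frac12$ for all $k\le\omega N/\ell$. Taking $L=CN^{-\nu/2}$, $\Delta=2RN$ and $\varepsilon=\frac12$ gives $Q=C'N^{1-\nu/2}$. Hence $\omega N/\ell=cQ^{2/(2-\nu)}$, as required. ∎

## 5 Conclusions

The curvature condition for the modified secant equations can be enforced by the line search alone. A Goldstein step followed by logarithmically many bisections is enough. With this search, the spectral CG method keeps the whole correction at every iteration and converges globally for nonconvex functions.

Keeping the whole correction has an unavoidable worst-case cost. With $Q=L\Delta/\varepsilon^2$, the classical order $Q$ becomes exactly $Q^{(2m-2)/(2m-3)}$ for steepest descent and exactly $Q^{(m-1)/(m-2)}$ under an angle condition. The most accurate equation, $m=3$, is therefore the most expensive one to safeguard by a line search. The classical order can be kept precisely when the weight of negative $\mu_k$ is at most $1$.

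These complexity results concern the two direction classes in Table 1. We have not determined the exact order for the CG directions (2.7), nor tested Algorithm 2 numerically.
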